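\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,mdframed}
\usepackage[colorlinks=true]{hyperref}
\newmdtheoremenv{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newmdtheoremenv{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\mf}{\mathfrak}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Necessary and Sufficient Conditions for Physical Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A physical system can be trained on the device if it can generate its own adjoint field. B\"osch, Gediz, Wanjura and T\"ureci gave sufficient conditions for this: an intertwiner for linear systems, and a time-reversal mirror together with a tangent intertwiner for nonlinear ones. Their theorem does not say whether another experiment succeeds when these conditions fail. Here we give a necessary and sufficient condition for devices with unknown time-dependent parameters. We allow any finite number of runs, both directions of the schedule, arbitrary bounded linear processing between runs, and free calibration. If the unknown parameters include a common loss or detuning, then $m$ recorded runs suffice exactly when the device has, piecewise in time, an intertwining relation of order $m$. For irreducible devices only two mechanisms exist, one reciprocal and one conservative. The second removes the mirror from the nonlinear theorem. A linear network with tunable sites and known couplings generates its adjoint exactly when every loop has the same gain in both directions. Finally, we drop all restrictions on the processing. A universal linear device with $N$ modes and $M$ unknown parameters either has a reciprocal symmetry and needs at most three runs, or needs more than $M/(10N)$ runs. For dense devices this is the same order as measuring the whole device.
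\end{abstract}

\section{Introduction}

A physical computer is trained most directly when it produces its own gradients. By the adjoint method, it only has to produce one additional field. Each gradient is then an overlap of this adjoint field with the forward trajectory. Reciprocal linear media can generate the field~\cite{hermans}, and so can time-reversible Hamiltonian systems~\cite{heb,rhel}.

B\"osch et al.\ brought these constructions under one theorem~\cite[Theorem~9.1]{source}. For a linear system $i\dot u+K(t)u=f$, one run with the schedule reversed gives the adjoint if a known constant matrix $S$ satisfies
\begin{equation}\label{eq:old}
SK^TS^{-1}=K .
\end{equation}
For a nonlinear system they require a time-reversal mirror (TRM) and, independently, an intertwiner for the linearized dynamics. Later work on stationary problems determined when a diagonal $S$ exists and found port-level variants of~\eqref{eq:old}~\cite{li,fernandez}. Dauphin and Pourcel proved that reversibility and self-adjointness are necessary for one particular echo estimator to be exact~\cite{dauphin}. None of these results says what a device can do with other experiments, such as several runs, each driven by filtered records of the earlier ones.

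In this article we answer that question in three steps. First, we give a condition that is necessary and sufficient for $m$ recorded runs to produce the adjoint under arbitrary bounded linear processing. The constructions of Theorem~9.1 of~\cite{source} are cases with $m=1$. Second, we make the condition explicit. This shows when~\eqref{eq:old} is necessary. It also adds devices that the earlier theorem excludes: networks with isolators, and Hamiltonian systems that have no TRM. Third, we prove a lower bound that holds for every adaptive protocol, linear or not.

\paragraph{Disclaimer.}
We treat exact adjoints of trajectory problems, and we assume that all degrees of freedom can be driven and measured. The unknown parameters may vary in time. This matters for necessity, since the adjoint of a time-invariant linear plant can always be assembled from one experiment per input--output pair~\cite{bolder}. We do not treat stationary problems, approximate gradients or feedback within a run. For nonlinear systems, necessity refers to infinitesimally nudged runs that retrace the forward trajectory.

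\paragraph{Structure.}
Section~\ref{s:setup} defines the allowed experiments and gives an overview. Sections~\ref{s:general}--\ref{s:arbitrary} contain the three results, each followed by a discussion of the literature. The two longer proofs are in the appendices.

\section{The device, its adjoint and the allowed experiments}\label{s:setup}

We write the dynamics in real first-order form,
\begin{equation}
\dot u=A(t)u+f,\qquad A(t)=A_0(t)+X(t),\qquad u\in\R^n,\quad t\in[0,T].
\end{equation}
The continuous matrix $A_0$ is known. The schedule $X$ is unknown, but it takes values in a known real space of matrices $\cL$. We call $X$ \emph{admissible} if it is continuous and $\max_t\|X(t)\|<\eta$, where $\eta>0$ is fixed and may be arbitrarily small. A Schr\"odinger system is the case $n=2N$, $A=iK$, for which the real transpose is $A^T=-iK^\dagger$. For these systems we write $K=K_0+X$ and regard $\cL$ as a real space of complex $N\times N$ matrices.

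Let $q(t)$ and $q_T$ be the derivatives of the trajectory loss and the terminal loss. The adjoint field solves
\begin{equation}\label{eq:adj}
\dot b=-A(t)^Tb+q,\qquad b(T)=-q_T ,
\end{equation}
and the loss varies as $\delta\chi=-\int_0^T\langle b,\delta A\,u+\delta f\rangle\,dt-\langle b(0),\delta u(0)\rangle$.

In a \emph{run}, the experimenter chooses a starting state, a drive and the direction in which the schedule is played. We label all records by the schedule time $t$. After absorbing a sign into the drive, a run obeys
\begin{equation}\label{eq:run}
\dot u=\epsilon A(t)u+f .
\end{equation}
A forward run has $\epsilon=+1$ and starts at $t=0$. A reversed run has $\epsilon=-1$ and starts at $t=T$.

\begin{definition}[Linear protocol]\label{d:protocol}
A \emph{linear protocol with $m$ recorded runs} consists of signs $\epsilon_1,\dots,\epsilon_m$ and bounded linear operators $\mathcal B_j,\mathcal C_{jl},\mathcal D_j,\mathcal F$ on $L^2([0,T],\R^n)$, all independent of $X$. For every admissible $X$ and all loss data $(q,q_T)$, the drives $f_j$ and records $u_j$ must satisfy
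\begin{equation}\label{eq:protocol}
f_j=\mathcal B_jq+\sum_{l<j}\mathcal C_{jl}u_l+h_j,\qquad
b=\mathcal Fq+\sum_j\mathcal D_ju_j+h_0 .
\end{equation}
The waveforms $h_j$ lie in a fixed finite-dimensional space. The state of each run is set at its start and may be reset at finitely many fixed times. These waveforms and states are the \emph{calibration data}. They may depend on $X$ and on the loss data in any way.
\end{definition}

The operators may conjugate, delay, reverse, stretch or filter a record, causally or not. We call a protocol \emph{memoryless} if they are all multiplications by matrix functions of $t$. To handle general operators we use one hypothesis:
\begin{itemize}
\item[(H)] In the real form, the complex span of $\cL$ contains a matrix $Z$ with $e^Z=-I$.
\end{itemize}
It holds if the unknown parameters include a common loss rate, with $Z=i\pi I$. It also holds if they include a common detuning, with $Z$ equal to $\pi$ times the real matrix of multiplication by $i$. For Schr\"odinger systems these two cases are $iI\in\cL$ and $I\in\cL$.

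\paragraph{Nonlinear systems.}
Let $u^*$ solve $\dot u+F[u,t]=f$, with $F$ and $F_u$ continuous, and put $A(t)=-F_u[u^*(t),t]$. Three kinds of nudged run retrace $u^*$. In each, the infinitesimal response obeys~\eqref{eq:run}.
\begin{itemize}
\item A repetition of the forward run has $\epsilon=+1$.
\item The reversed schedule with drive $f(T-\tau)+2\dot w(\tau)$ produces $w(\tau)=u^*(T-\tau)$~\cite[Sec.~6.2]{source}. Its response has $\epsilon=-1$.
\item A TRM is an invertible real-linear map $Q$ with $F[Qu,t]=-QF[u,t]$. The Jacobian at $Qu^*$ gives the operator $-QAQ^{-1}$. After undoing $Q$, the echo therefore has $\epsilon=+1$, but it starts at $t=T$.
\end{itemize}
Definition~\ref{d:protocol} applies to these responses. The admissible $A$ are now the Jacobians compatible with the forward record. For example, an unknown linear term and an unknown bias force leave the devices $F_0[u,t]-X(t)(u-u^*(t))$ undistinguished.

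\paragraph{Overview.}
Table~\ref{tab} collects the consequences of our theorems for concrete devices.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.47\linewidth}p{0.38\linewidth}l@{}}
\toprule
System & Result & Sec.\\
\midrule
Irreducible, with unknown common loss and detuning & Linear protocol if and only if~\eqref{eq:old} & \ref{ss:lin}\\
Network with tunable sites and known couplings & Linear protocol if and only if each loop has equal gain in both directions & \ref{ss:lin}\\
Nonlinear Hamiltonian, uniform loss, no TRM & One recorded run and $n$ loss readings & \ref{ss:non}\\
Dense reciprocal network with one non-reciprocal bond & $\Theta(N)$ runs, whatever the processing & \ref{s:arbitrary}\\
\bottomrule
\end{tabular}
\caption{Representative cases.}\label{tab}
\end{table}

\section{Intertwining relations}\label{s:general}

An intertwiner maps the adjoint field to the field of one run. We replace the map by a relation between the adjoint field and a cascade of runs.

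\begin{definition}[Intertwining relation]\label{d:relation}
An \emph{intertwining relation} of order $m$ on an interval, with signs $\epsilon_j$, consists of bounded measurable matrices $C_{jl}(t)$, $l<j$, and subspaces $\Sigma(t)\subset\R^n\oplus\R^{mn}$ such that:
\begin{itemize}
\item[(i)] for every admissible $X$, the flow $\Phi_X(t,s)$ of
\begin{equation}\label{eq:joint}
\dot b=-A^Tb,\qquad \dot u_j=\epsilon_jAu_j+\sum_{l<j}C_{jl}u_l
\end{equation}
maps $\Sigma(s)$ onto $\Sigma(t)$;
\item[(ii)] $\Sigma(t)$ projects onto the first summand, and $(b,0)\in\Sigma(t)$ implies $b=0$.
\end{itemize}
\end{definition}

For $m=1$, condition (ii) makes $\Sigma(t)$ the graph of an invertible matrix $S(t)$, and (i) becomes $\dot S=\epsilon AS+SA^T$. A constant solution with $\epsilon=-1$ is an intertwiner in the sense of~\cite{source}.

\begin{theorem}[Necessary and sufficient condition for physical adjoints]\label{t:general}
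Assume \textup{(H)}. For any $m$ and any signs $\epsilon_1,\dots,\epsilon_m$, the following are equivalent:
\begin{itemize}
\item[\textup{(a)}] There is a linear protocol with these signs.
\item[\textup{(b)}] There is a memoryless protocol with these signs.
\item[\textup{(c)}] $[0,T]$ splits into finitely many intervals, each carrying an intertwining relation with these signs.
\end{itemize}
The equivalence of \textup{(b)} and \textup{(c)} holds without \textup{(H)}.
\end{theorem}

Clearly (b) implies (a). Appendix~\ref{a:nec} proves that (a) and (b) each imply (c). To see that (c) implies (b), fix one interval $[t_0,t_1]$ and write $\mathbf u=(u_1,\dots,u_m)$. By (ii), there are matrices $B(t)$ and $D(t)$ such that $(v,B(t)v)\in\Sigma(t)$ for all $v$, and $b=D(t)\mathbf u$ on $\Sigma(t)$. They can be taken continuous: choose them at $t_0$ and transport them with $\Phi_0$, which does not mix $b$ and $\mathbf u$. Apply
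\begin{equation}\label{eq:drives}
f_j=B_jq+\sum_{l<j}C_{jl}u_l,\qquad u_j(t_0)=B_j(t_0)b(t_0).
\end{equation}
The pair $(b,\mathbf u)$ starts in $\Sigma$, and its source $(q,Bq)$ lies in $\Sigma$. By (i) and variation of constants it stays in $\Sigma$. Hence $b=D\mathbf u$. \qed

\paragraph{Physical adjoint algorithm.}
The calibration data in~\eqref{eq:drives} can be measured by runs from which only finitely many numbers are kept. An undriven forward run with $u(t_0)=v$ gives
\begin{equation}\label{eq:reading}
\langle b(t_0),v\rangle=-\langle q_T,u(T)\rangle-\int_{t_0}^T\langle q,u\rangle\,dt .
\end{equation}
Up to sign, this is the first-order change of the loss, so $n$ loss readings give $b(t_0)$. A reversed run must be set at $t_1$. With its drive fixed, its value at $t_0$ is an invertible affine function of that setting, which $n+1$ endpoint measurements determine. One then records the runs in order and forms $b=D\mathbf u$.

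\paragraph{Why memory does not help.}
The proof of necessity rests on analyticity in the schedule. A protocol that works for all admissible schedules also works, up to an error of bounded rank, for schedules with short pulses that flip the sign of every field. Random flips average away every operation that moves a signal in time, and a memoryless protocol remains.

\paragraph{Literature.}
Definition~\ref{d:relation} is related to the simulation relations of control theory~\cite{bisim}. Averaging by random signs is a standard tool, used for instance in random dynamical decoupling~\cite{viola}.

\section{Reciprocal and conservative devices}\label{s:explicit}

We now solve the condition of Theorem~\ref{t:general}. A family of matrices is \emph{irreducible} if it has no common complex invariant subspace other than zero and the whole space.

\begin{theorem}[Explicit conditions for physical adjoints]\label{t:explicit}
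Assume \textup{(H)}, or consider only memoryless protocols.
\begin{itemize}
\item \textbf{Linear.} Consider a Schr\"odinger system with constant $K_0$. Choose a basis in which the family $K_0+\cL$ is block triangular, with irreducible diagonal blocks $K^{(1)},\dots,K^{(r)}$. If a linear protocol exists, then for each $a$ there are an index $a'$, an invertible $S$, a number $\lambda\in\C$ and one of the four maps $\widetilde K=K,\,-\overline K,\,\overline K,\,-K$ such that
\begin{equation}\label{eq:four}
S\,(K^{(a)})^TS^{-1}=\widetilde K^{(a')}+\lambda I\qquad\text{for all }K\in K_0+\cL .
\end{equation}
Conversely, if this holds and the off-diagonal blocks do not depend on $X$, then $r$ recorded runs suffice. If $r=1$ and $I,iI\in\cL$, a linear protocol exists if and only if one $S$ satisfies~\eqref{eq:old} throughout the family.

\item \textbf{Nonlinear.} Let $A_0(t)$ be any continuous matrix, such as a tangent operator, and let $\cL\subset\R^{n\times n}$ be irreducible. A linear protocol exists if and only if $[0,T]$ splits into finitely many intervals, on each of which one of
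\begin{align}
SA(t)^TS^{-1}&=A(t) &&\text{(reciprocal),}\label{eq:rec}\\
SA(t)^TS^{-1}&=-A(t)+\gamma(t)I &&\text{(conservative)}\label{eq:con}
\end{align}
holds for all admissible $X$. Here $S$ is constant, and $S$ and $\gamma$ are real and independent of $X$. One recorded run per type suffices.
\end{itemize}
The sufficiency statements use neither \textup{(H)} nor irreducibility.
\end{theorem}

Both parts start from the same observation. Take an intertwining relation on an interval and fix a time $s$ in it. For $Y\in\cL$ in real form, put $\hat Y=\diag(-Y^T,\epsilon_1Y,\dots,\epsilon_mY)$. Let $\mf B$ be the unital algebra generated by the matrices
\begin{equation}\label{eq:gen}
\Phi_0(s,t)\,\hat Y\,\Phi_0(t,s),
\end{equation}
with $Y\in\cL$ and $t$ in the interval. Differentiating (i) at $X=0$ shows that $\Sigma(s)$ is invariant under $\mf B$. By (ii), the adjoint space $\R^n$ is then a quotient of a $\mf B$-submodule of the run space $\R^{mn}$. By the Jordan--H\"older theorem, \emph{every simple factor of the adjoint space is isomorphic to a simple factor of the run space.}

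\subsection{Linear}\label{ss:lin}

After complexification, $A$ acts as $iK\oplus(-i\overline K)$ and $-A^T$ acts as $iK^\dagger\oplus(-iK^T)$. The cascade~\eqref{eq:joint} is block triangular. Its diagonal blocks are $\pm iK^{(a')}$ and $\pm i\overline{K^{(a')}}$ on the run space, and they include $-i(K^{(a)})^T$ on the adjoint space. On a diagonal block $A_0'+X'$, the generators~\eqref{eq:gen} act as $e^{-\tau A_0'}Y'e^{\tau A_0'}$ with $\tau=t-s$. By analyticity we may let $\tau$ range over $\R$.

Each such block is a simple $\mf B$-module. Indeed, its submodules of a given dimension form a projective variety. The Zariski closure of $\{e^{\tau A_0'}\}$ is a connected abelian group acting on this variety. By Borel's theorem, a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point~\cite{borel}. A fixed point is a subspace invariant under $A_0'$ and all $Y'$, so it is zero or the whole block.

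The block $A'=-i(K^{(a)})^T$ is therefore isomorphic, through some $S$, to a block $A''$ of a run. In particular $SY'=Y''S$. Each $e^{\tau A_0''}Se^{-\tau A_0'}$ is again an isomorphism, hence a multiple of $S$ by Schur's lemma. Differentiating in $\tau$ shows that $SA_0'S^{-1}-A_0''$ is scalar. This is~\eqref{eq:four}.

For the converse, first let $r=1$. Since $\dot{\overline b}=-iK^T\overline b+\overline q$, the field $y=e^{i\lambda t}S\overline b$ obeys
\begin{equation}\label{eq:y}
\dot y=-i\widetilde Ky+e^{i\lambda t}S\overline q .
\end{equation}
For $\widetilde K=K$ or $-\overline K$, the field $y$ or $\overline y$ is a reversed run, and its starting state is known from $q_T$. We call these cases reciprocal. For $\widetilde K=-K$ or $\overline K$, it is a forward run, and its starting state follows from~\eqref{eq:reading}. We call these cases conservative.

For $r>1$, solve the triangular adjoint equation block by block. The blocks already found enter as a known source. Driving and reading only block $a'$ of the device gives a run of $K^{(a')}$, so each block costs one recorded run.

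Finally, let $r=1$ and $I,iI\in\cL$. Only the map $\widetilde K=K$ fixes both of these matrices, and taking the trace gives $\lambda=0$. \qed

\paragraph{Example: networks with tunable sites.}
Let the couplings $K_0$ be known, and let $\cL$ consist of all complex diagonal matrices. The irreducible blocks are the strongly connected components of the coupling graph. Comparing traces in~\eqref{eq:four} forces $a'=a$, $\widetilde K=K$ and $\lambda=0$. The matrix $S$ then commutes with all diagonal matrices, so it is diagonal. Hence a linear protocol exists if and only if
\begin{equation}\label{eq:loop}
K_{j_1j_2}K_{j_2j_3}\cdots K_{j_kj_1}=K_{j_2j_1}K_{j_3j_2}\cdots K_{j_1j_k}
\qquad\text{for all }j_1,\dots,j_k .
\end{equation}
Indeed, a diagonal $S$ on each component implies~\eqref{eq:loop}. Conversely, each link inside a component lies on a loop, so~\eqref{eq:loop} makes it bidirectional and makes the ratios $S_{jj}/S_{ll}=K_{jl}/K_{lj}$ consistent.

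Reciprocal layers joined by isolators in a feedforward pattern satisfy~\eqref{eq:loop}, although they violate~\eqref{eq:old}. A closed Hatano--Nelson ring with nonzero net bias violates~\eqref{eq:loop}, and so admits no linear protocol with any number of runs.

\paragraph{Literature.}
The four cases of~\eqref{eq:four} correspond to the symmetries of the non-Hermitian classification that involve a transpose~\cite{kawabata}. The case $\widetilde K=-\overline K$ with $r=1$ and $\lambda=0$ follows from the real-valued construction of~\cite{source}. Equation~\eqref{eq:loop} is Kolmogorov's cycle criterion. For bidirectional networks, Refs.~\cite{li,fernandez} showed that it characterizes the existence of a diagonal intertwiner. Here it characterizes the existence of any linear protocol, and one-way links are allowed.

\subsection{Nonlinear}\label{ss:non}

Since $\cL$ is irreducible, the generators~\eqref{eq:gen} at $t=s$ already make each $n$-dimensional block simple. The adjoint space is therefore isomorphic, through a real $S$, to the block of a run with some sign $\epsilon$. Let $S(t)$ solve $\dot S=\epsilon A_0S+SA_0^T$ with $S(s)=S$. The isomorphism property says that $-S(t)Y^T=\epsilon YS(t)$ for all $t$ and $Y\in\cL$. Schur's lemma gives $S(t)=\rho(t)S$ with $\rho\neq0$, and hence
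\[
SA^TS^{-1}=-\epsilon A+(\dot\rho/\rho)I .
\]
For $\epsilon=+1$ this is~\eqref{eq:con}. For $\epsilon=-1$ the trace gives $\dot\rho=0$, which is~\eqref{eq:rec}.

Conversely, take one run for each sign that occurs. On each interval, the graph of $\rho(t)S$ in the appropriate run, with any other run set to zero, is an intertwining relation. Here $\rho=1$ for~\eqref{eq:rec} and $\dot\rho=\gamma\rho$ for~\eqref{eq:con}. \qed

\paragraph{The mirror can be dropped.}
For $i\dot u+F[u,\overline u,t]=f$, Theorem~9.1 of~\cite{source} assumes a TRM and a matrix $S_0$ with
\begin{equation}\label{eq:oldtangent}
S_0F_u^TS_0^{-1}=\overline{F_u},\qquad S_0F_{\overline u}^\dagger\,\overline{S_0}^{\,-1}=\overline{F_{\overline u}} .
\end{equation}
Here $Av=iF_uv+iF_{\overline u}\overline v$ and $A^Tb=-iF_u^\dagger b+iF_{\overline u}^T\overline b$. With $S=i\overline{S_0}$,
\[
SA^Tb=\overline{S_0}F_u^\dagger b-\overline{S_0}F_{\overline u}^T\overline b,\qquad
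-ASb=F_u\overline{S_0}\,b-F_{\overline u}S_0\overline b .
\]
So~\eqref{eq:oldtangent} is~\eqref{eq:con} with $\gamma=0$, and it is sufficient by itself. The TRM only lets the run start at $t=T$, where $b$ is known without calibration.

\paragraph{Physical adjoint algorithm.}
Suppose~\eqref{eq:con} holds on $[0,T]$, and put $\rho(t)=\exp\int_0^t\gamma$. Measure $b(0)=-d\chi/du(0)$ by $n$ nudged loss readings. Then repeat the forward run, in real form, with initial state $u^*(0)+\delta\,Sb(0)$ and additional drive $\delta\,\rho Sq$. Its record $u^\delta$ gives
\[
b(t)=\rho(t)^{-1}S^{-1}\lim_{\delta\to0}\frac{u^\delta(t)-u^*(t)}{\delta}.
\]
No schedule is reversed and no compensating force is applied. For example, a Kerr lattice with arbitrary Hermitian couplings and a known uniform loss rate $\kappa$ satisfies~\eqref{eq:con}, with $S$ equal to multiplication by $i$ and $\gamma=-2\kappa$.

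\paragraph{Literature.}
Hamiltonian and gradient systems were characterized by the self-adjointness of their variational equations in Refs.~\cite{crouch,cortes}. Fujimoto and Sugie used the Hamiltonian case for learning control~\cite{fujimoto}. Our conservative construction rests on this classical identity. Boundary-value formulations and exponential weights for uniform damping appear in~\cite{lep}. The version in Appendix~C of~\cite{source} turns damping into gain, which is not needed here. Dauphin and Pourcel~\cite{dauphin} show that their single-echo estimator needs reversibility. Theorem~\ref{t:explicit} covers any number of nudged runs, and then reversibility is no longer necessary.

\section{Arbitrary protocols}\label{s:arbitrary}

With nonlinear processing, a finite protocol always exists for a linear Schr\"odinger system. Indeed, $N$ undriven runs from a basis of initial states give the whole propagator, and hence $b$. This amounts to measuring the device and simulating its adjoint. We now ask whether anything cheaper is possible without a reciprocal symmetry.

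An \emph{arbitrary protocol} chooses the direction, starting state and drive of each run as any deterministic function of the loss data and the earlier records. It must return $b$ for every admissible $X$. There is no free calibration, and every run is counted. We call a family $K_0+\cL$, with $K_0$ constant, \emph{universal} if the complex Lie algebra it generates contains $\mf{sl}_N(\C)$. Hypothesis (H) is not used in this section.

\begin{theorem}[Dichotomy for arbitrary protocols]\label{t:arbitrary}
Let $K_0+\cL$ be universal, and let $M=\dim_\R\cL$.
\begin{itemize}
\item Suppose that some $S$ makes $SK^TS^{-1}-K$ scalar throughout the family, or makes $SK^TS^{-1}+\overline K$ scalar throughout the family. Then one run suffices in the first case and three suffice in the second.
\item Otherwise, every protocol needs more than $M/(10N)$ runs in the worst case, even for $q=0$ and one fixed $q_T\neq0$.
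\end{itemize}
\end{theorem}

In the first case the trace gives~\eqref{eq:old}. In the second, the scalar is an unknown function $\lambda(t)$. Equation~\eqref{eq:y} then holds with $\lambda t$ replaced by $\Lambda(t)=\int_T^t\lambda$. Take an undriven forward run $u$ and an undriven reversed run $\overline y$. The product $\overline b^{\,T}u$ is conserved for every homogeneous adjoint solution, so $(S^{-1}y)^Tu$ is a constant multiple of $e^{i\Lambda(t)}$. We choose $u(0)\neq0$, and then $y(T)$ so that the constant is nonzero. These two runs determine $e^{i\Lambda}$, and a third gives $b$. The lower bound is proved in Appendix~\ref{a:lower}. \qed

\paragraph{Example: one non-reciprocal bond.}
Let $N\geq3$ and let $\cL$ be the real symmetric matrices, which form a universal family. If $K_0^T=K_0$, one run suffices. Now let $K_0^T\neq K_0$, for instance through a single weak bond that is known exactly. The first symmetry fails, because $S$ would commute with $\cL$ and so be scalar. The second fails, because $Y=\diag(1,0,\dots,0)$ is not similar to $\lambda I-Y$ for any $\lambda$. The optimal number of runs therefore lies between $(N+1)/20$ and $N$.

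The same argument applies to the family of all Hermitian matrices, which needs more than $N/10$ runs. Thus the $O(N)$ calibration runs of the conservative construction cannot be avoided in general.

\paragraph{Literature.}
Lower bounds for algorithms without access to a transpose are known for static matrices~\cite{halikias,derezinski} and for unknown quantum gates~\cite{odake}. In those settings the unknown is a single matrix. Here a run returns a whole trajectory, the schedule may be reversed, and the bound holds for every universal affine family that lacks the two symmetries.

\section{Conclusions}

For devices with unknown time-dependent parameters that satisfy (H), intertwining relations describe exactly when linear processing of physical runs yields the adjoint. For irreducible devices there are two mechanisms. The reciprocal one needs no calibration. The conservative one needs no time-reversal mirror if a number of loss readings proportional to the system size is acceptable. For dense universal devices without a reciprocal symmetry, no processing saves more than a constant factor over measuring the whole device.

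Several questions remain. We do not know whether (H) can be removed from Theorem~\ref{t:general}. We have not made its criterion explicit when the one-way couplings are themselves unknown. Our lower bounds concern exact adjoints, and the best accuracy attainable with a given number of runs and a given bandwidth is open.

\appendix

\section{Necessity of an intertwining relation}\label{a:nec}

We show that (a) implies (c) in Theorem~\ref{t:general}. Hypothesis (H) is used only in Sec.~\ref{a:signs}, which is skipped for a memoryless protocol.

\subsection{An operator of bounded rank}

Put $z=(b,u_1,\dots,u_m)$ and $\hat A=\diag(-A^T,\epsilon_1A,\dots,\epsilon_mA)$. Away from the resets, \eqref{eq:adj} and~\eqref{eq:protocol} read
\[
\dot z=\hat Az+\mathcal Bq+\mathcal Cz+h,\qquad 0=\mathcal Fq+\mathcal Dz+h_0 .
\]
The blocks belonging to $b$ are $\mathcal B_0=I$ and $\mathcal D_0=-I$. The operator $\mathcal C$ is strictly block lower triangular, and its row and column for $b$ vanish.

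Let $\mathcal G_X$ be the solution operator of $\dot z=\hat Az+(\text{source})$ with $z(0)=0$. It is compact and block diagonal, so $\mathcal G_X\mathcal C$ is nilpotent. Define
\begin{equation}\label{eq:E}
\mathcal E_X=\mathcal F+\mathcal D\sum_{k=0}^m(\mathcal G_X\mathcal C)^k\mathcal G_X\mathcal B .
\end{equation}
Solving the first equation for $z$ and inserting it into the second expresses $\mathcal E_Xq$ as a linear function of $z(0)$, the jumps of $z$, and the waveforms $h$ and $h_0$. These data lie in a space of some finite dimension $R$ that does not depend on $X$. Hence
\begin{equation}\label{eq:rank}
\operatorname{rank}\mathcal E_X\leq R
\end{equation}
for every admissible $X$, however the calibration data are chosen.

The bound says that all determinants $\det(\langle\phi_k,\mathcal E_Xq_l\rangle)_{k,l=0}^R$ vanish. It is therefore preserved under weak operator limits. Now complexify all spaces. For continuous $\cL$-valued $X_1$ and $X_2$, the Dyson series shows that these determinants, at $X=\zeta_1X_1+\zeta_2X_2$, are entire in $(\zeta_1,\zeta_2)$. They vanish for small real arguments, hence identically. Moreover, $\mathcal G_X$ is norm continuous in $X\in L^1$. So~\eqref{eq:rank} holds for every integrable $X$ with values in the complex span of $\cL$.

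\subsection{Random sign flips}\label{a:signs}

Let $\sigma(t)=\pm1$ be a step function. After each jump of $\sigma$, add to $X$ a pulse $Z/\delta$ of duration $\delta$. The propagators stay bounded as $\delta\to0$, by Gr\"onwall's inequality. Across one pulse they tend to $\diag(e^{-Z^T},e^{\epsilon_1Z},\dots,e^{\epsilon_mZ})=-I$. By dominated convergence, the solution operator tends to $\sigma\mathcal G_X\sigma$ in Hilbert--Schmidt norm. Multiply the limit of~\eqref{eq:E} by $\sigma$ on both sides. This shows that~\eqref{eq:rank} still holds when each $\mathcal T\in\{\mathcal B,\mathcal C,\mathcal D,\mathcal F\}$ is replaced by $\sigma\mathcal T\sigma$.

Let $P_k$ be the projections onto the $2^\nu$ dyadic subintervals of $[0,T]$, and give these intervals independent uniform signs. The mean of $\sigma\mathcal T\sigma$ is $\sum_kP_k\mathcal TP_k$. For fixed real $\phi$ and $\psi$,
\[
\operatorname{Var}\langle\phi,\sigma\mathcal T\sigma\psi\rangle
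\leq2\sum_{k,l}\langle P_k\phi,\mathcal TP_l\psi\rangle^2
\leq2\,\|\mathcal T\|^2\|\psi\|^2\max_k\|P_k\phi\|^2\longrightarrow0 .
\]
Along a subsequence of $\nu$, the four means converge weakly. Their limits commute with all dyadic projections, so they are multiplications by bounded measurable matrices $B,C,D,F$. Apply the variance bound to a countable dense set of pairs $(\phi,\psi)$. A diagonal argument gives one deterministic sequence of sign functions along which the four operators $\sigma\mathcal T\sigma$ converge weakly to these limits. The sequence does not depend on $X$, and blocks equal to $0$ or $\pm I$ are unchanged.

In~\eqref{eq:E}, any two of these operators are separated by $\mathcal G_X$, which turns weak convergence of vectors into norm convergence. Each product therefore converges weakly to the product of the limits. So~\eqref{eq:rank} holds with $B,C,D,F$ in place of $\mathcal B,\mathcal C,\mathcal D,\mathcal F$.

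\subsection{Removing the finite-rank term}

Multiplication by $F$ is now the difference of a finite-rank operator and a compact one, so $F=0$. Thus $\mathcal E_X$ is the causal integral operator with kernel $D(t)\Phi_X(t,s)B(s)$, $s<t$, where $\Phi_X$ is the flow of~\eqref{eq:joint}. From now on, $X$ ranges over all integrable $\cL$-valued schedules.

Call an open interval \emph{silent} if, for every $X$, this kernel vanishes for almost all $s<t$ in the interval. There cannot be $R+1$ disjoint non-silent intervals. Otherwise, choose on each a schedule and functions $q_k,\phi_k$ supported there with $\langle\phi_k,\mathcal E_Xq_k\rangle\neq0$. This number depends only on the schedule in that interval, so the schedules can be joined. By causality, the matrix $\langle\phi_k,\mathcal E_Xq_l\rangle$ is then triangular with nonzero diagonal, contradicting~\eqref{eq:rank}.

Every non-silent interval contains the closure of a smaller non-silent interval. If $(t,t+\delta)$ were non-silent for all small $\delta$, we could therefore find infinitely many disjoint ones. The same holds for $(t-\delta,t)$. By compactness, $[0,T]$ splits into finitely many intervals with silent interiors.

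\subsection{Construction of the relation}

On a silent interval $(t_0,t_1)$, define
\[
\Sigma(t)=\spn\Bigl\{\int_{t_0}^t\Phi_X(t,s)B(s)q(s)\,ds:\ X\text{ and }q\text{ arbitrary}\Bigr\}.
\]
Continuing with any schedule and $q=0$ shows that $\Phi_X(t',t)\Sigma(t)\subset\Sigma(t')$ for $t<t'$. So $\dim\Sigma(t)$ is nondecreasing, and the interval splits into finitely many pieces on whose interiors it is constant. There the inclusion is an equality, which is (i). We extend $\Sigma$ to the endpoints of each piece by the flow.

Fix $t_*$ inside a piece. The integral of $\Phi_0(t_*,s)B(s)v$ over any subinterval lies in $\Sigma(t_*)$, for every $v$. Lebesgue differentiation gives $B(s)v\in\Sigma(s)$ for almost all $s$. Silence gives $D(t)\Phi_0(t,t_*)\Sigma(t_*)=0$ for almost all $t>t_*$. Letting $t_*$ decrease to the left end, we obtain $D(t)\Sigma(t)=0$ almost everywhere. Since $B_0=I$ and $D_0=-I$, these two facts give (ii) at almost every time. The flow does not mix $b$ and $\mathbf u$, so (ii) holds at every time. \qed

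\section{The lower bound for arbitrary protocols}\label{a:lower}

Assume that neither symmetry of Theorem~\ref{t:arbitrary} holds, so that $N\geq2$. Fix $q=0$, $q_T\neq0$ and a protocol with $m$ runs, where $10Nm\leq M$. We construct two admissible schedules with the same records and different adjoints.

In this appendix $\hat A=\diag(A,-A)$ acts on $\R^{2N}\oplus\R^{2N}$, and $\hat Y$ is the change of $\hat A$ when $Y\in\cL$ is added to $K$. Let $\Phi(t)$ be the propagator of $\hat A$, with $\Phi(0)=I$. We place each record in the first or second summand according to its sign. After complexification there are four blocks, on which $\hat A$ acts as
\[
iK,\qquad -i\overline K,\qquad -iK,\qquad i\overline K .
\]
Forward runs use the first two blocks and reversed runs the last two. If $U(t)$ is the first block of $\Phi(t)$, then
\begin{equation}\label{eq:beta}
b(t)^\dagger=\beta\,U(t)^{-1},\qquad\beta=-q_T^\dagger U(T).
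\end{equation}

We use three standard facts about complex Lie algebras~\cite{jacobson}. Every automorphism of $\mf{sl}_N$ has the form $\xi\mapsto S\xi S^{-1}$ or $\xi\mapsto-S\xi^TS^{-1}$. Every surjection onto a semisimple algebra splits (Levi). Every $1$-cocycle of a semisimple algebra in a finite-dimensional module has the form $\xi\mapsto\xi x$ (Whitehead).

\subsection{The Lie algebra of the device}

Let $\mf h$ be the real Lie algebra generated by the matrices $e^{-t\hat A_0}\hat Ye^{t\hat A_0}$, $Y\in\cL$. By analyticity, $t$ may be restricted to any interval. Then $\mf g=\C\hat A_0+\mf h_\C$ is the complex Lie algebra generated by the family, and $[\mf g,\mf g]\subset\mf h_\C$.

By universality, $[\mf g,\mf g]$ projects onto $\mf{sl}_N$ in each block. Its radical projects to zero in each block, so it is semisimple. Exactly one of its simple ideals, $\mf a$, acts on the first block, and we identify $\mf a$ with $\mf{sl}_N$ through this block. On each other block, $\mf a$ acts trivially, by the standard representation, or by its dual. Also $\mf g=\mf a\oplus\mf z$, where the centralizer $\mf z$ of $\mf a$ is scalar on every block on which $\mf a$ acts nontrivially.

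If the third block were dual, splitting $\hat A$ along $\mf a\oplus\mf z$ would make $SK^TS^{-1}-K$ scalar throughout the family. If the fourth were dual, it would make $SK^TS^{-1}+\overline K$ scalar. Hence \emph{the blocks of a reversed run are trivial or standard.}

\subsection{Generic perturbations}

The following lemma uses the maximal-rank argument of accessibility theory~\cite{sussmann}.

Let $X$ be admissible, and let $\cL(t)\subset\cL$ be a continuous family of subspaces on an open interval $J_0$. Let $\mathcal P$ be the Banach space of continuous $P$ that vanish outside $J_0$ and have $P(t)\in\cL(t)$. Fix the direction, starting state and drive of one run. Let $\Phi$ and $u$ be the propagator and the record under $X+P$, and put $\cL'(t)=\{Y\in\cL(t):Yu(t)=0\}$. For an open interval $J\subset J_0$, define the real spans
\begin{align*}
\mf l(J)&=\spn\{\Phi(t)^{-1}\hat Y\Phi(t):\ t\in J,\ Y\in\cL(t)\},\\
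\mf l'(J)&=\spn\{\Phi(t)^{-1}\hat Y\Phi(t):\ t\in J,\ Y\in\cL'(t)\},\\
\mf e(J)&=\spn\{(\Phi(t)^{-1}\hat Y\Phi(t),\ \Phi(t)^{-1}\hat Yu(t)):\ t\in J,\ Y\in\cL(t)\}.
\end{align*}
We regard a pair $(\xi,w)$ as the matrix $\left(\begin{smallmatrix}\xi&w\\0&0\end{smallmatrix}\right)$.

\begin{lemma}\label{l:generic}
Every neighborhood of $0$ in $\mathcal P$ contains a nonempty open set in which each $P$ outside a meagre set has the following property. There is an open interval $J'\subset J_0$ on which $\cL'(t)$ is continuous, such that $\mf e(J)=\mf e$ and $\mf l'(J)=\mf l'$ are the same for all $J\subset J'$. Both are Lie algebras, and $\mf s=\{\xi:(\xi,0)\in\mf e\}$ satisfies $[\mf s,\mf l']\subset\mf l'$.
\end{lemma}

\begin{proof}
Near a pair $(P,t)$ that minimizes $\dim\cL'(t)$, this dimension is constant and $\cL'$ is continuous in $(P,t)$. Restrict to a product neighborhood of that pair. For each $J$, the dimensions of $\mf e(J)$ and $\mf l'(J)$ are then bounded and lower semicontinuous in $P$. They are therefore locally constant on an open dense set. Outside a meagre set, this holds at $P$ for every $J$ with rational endpoints. Fix such a $P$, and choose a rational interval $J'$ that minimizes the sum of the two dimensions. Both spans are then the same on all subintervals of $J'$.

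Take disjoint subintervals $J_1,J_2,J_3$ of $J'$, in the order in which the run passes them. Add a small perturbation $Y(\cdot)\in\mathcal P$ supported in $J_2$. The new record is $u+\Phi v$. The new propagator is $\Phi g$, up to a constant right factor that does not affect dimensions. Here
\[
\Gamma=\begin{pmatrix}g&v\\0&1\end{pmatrix},\qquad
\dot\Gamma=\begin{pmatrix}\Phi^{-1}\hat Y\Phi&\Phi^{-1}\hat Yu\\0&0\end{pmatrix}\Gamma,\qquad
\Gamma=I\ \text{ on }J_1 .
\]
Let $\Gamma_3$ be the constant value of $\Gamma$ on $J_3$. The new span over $J'$ contains $\mf e$, from $J_1$, and $\Gamma_3^{-1}\mf e\,\Gamma_3$, from $J_3$. Its dimension has not changed, so $\Gamma_3$ normalizes $\mf e$. The derivative of $Y\mapsto\Gamma_3$ at zero has image $\mf e(J_2)=\mf e$. Hence $[\mf e,\mf e]\subset\mf e$.

It follows that $\Gamma_3$ lies in the connected Lie group with algebra $\mf e$, and that $Y\mapsto\Gamma_3$ is a submersion at zero. For $\xi\in\mf s$ and small $\tau$, a small $Y$ therefore gives $g=e^{\tau\xi}$ and $v=0$ on $J_3$. The record, and hence $\cL'(t)$, is then unchanged on $J_1\cup J_3$. The same dimension argument gives $e^{-\tau\xi}\mf l'e^{\tau\xi}=\mf l'$, so $[\mf s,\mf l']\subset\mf l'$. Finally $\mf l'\subset\mf s$, so $\mf l'$ is a Lie algebra.
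\end{proof}

\subsection{Induction over the runs}

For a splitting $\C^N=W\oplus W'$, let $\mf{sl}(W)\subset\mf a$ consist of the traceless maps of $W$, extended by zero on $W'$. Given the first $j$ records, put
\[
\cL_j(t)=\{Y\in\cL:Yu_1(t)=\dots=Yu_j(t)=0\}.
\]
A perturbation with values in $\cL_j(t)$ changes none of these records, and hence does not change the protocol's next choice. For each $j=0,\dots,m$ we construct an admissible schedule and an open interval $I_j$ such that:
\begin{itemize}
\item[(1)] $\cL_j(t)$ is continuous on $I_j$, and its span $\mf l(J)$ is the same Lie algebra $\mf l_j\subset\mf h$ for all $J\subset I_j$;
\item[(2)] $(\mf l_j)_\C\supset\mf{sl}(W_j)$ for a splitting with $\dim W_j=N-2j$;
\item[(3)] $\beta$ does not vanish on $W_j$.
\end{itemize}
Since $10Nm\leq M\leq2N^2$, we always have $\dim W_j\geq2$.

\paragraph{Start.}
Apply Lemma~\ref{l:generic} with $\cL(t)=\cL$ and $u=0$. This gives a schedule, an interval $I_0$ and a Lie algebra $\mf l_0$. Write $\Phi=e^{t\hat A_0}g$. Then $\dot gg^{-1}\in\mf h$, so $g$ normalizes $\mf h$ and $\mf l_0\subset\mf h$. On $I_0$ we also have $g^{-1}\dot g=\Phi^{-1}\hat X\Phi\in\mf l_0$, so the Lie algebra $g\,\mf l_0\,g^{-1}$ is constant there. It contains the generators of $\mf h$. Comparing dimensions gives $\mf l_0=\mf h$, and (1)--(3) hold with $W_0=\C^N$.

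\paragraph{Choice of the next schedule.}
Assume (1)--(3) for some $j<m$. Apply the lemma to $\cL_j(t)$ on $I_j$ and to run $j+1$, in a neighborhood of $0$ that preserves admissibility and (3).

A perturbation $P\in\mathcal P$ multiplies $\Phi$ on the right by an element of the group of $\mf l_j$. So $\mf l(J)\subset\mf l_j$ for every $P$. Equality at $P=0$ is witnessed by a nonzero determinant, which is analytic along every line through $0$. Equality therefore holds on an open dense set. By Baire's theorem we may choose $P$ as in the lemma with $\mf l(J)=\mf l_j$ for all rational intervals $J$, and hence for all $J$. In particular, $\mf e$ projects onto $\mf l_j$.

By the theorems of Levi and Whitehead, there is a vector $x$, in the two blocks of the new run, such that $(\xi,\xi x)\in\mf e_\C$ for all $\xi\in\mf{sl}(W_j)$. A component of $x$ in a standard block defines a vector in $W_j$, and a component in a dual block defines a covector. A reversed run gives at most two vectors. A forward run gives at most two vectors, or one vector and one covector.

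In either case we can split $W_j=W_{j+1}\oplus W''$, with $\dim W''=2$, so that $W''$ contains the vectors and the covector vanishes on $W_{j+1}$. Adding $W''$ to the old complement, we obtain
\begin{equation}\label{eq:stab}
\mf{sl}(W_{j+1})\subset\mf s_\C .
\end{equation}

\paragraph{Property (3).}
For a reversed run, $W_{j+1}$ only has to meet the span of the vectors trivially. A generic choice therefore satisfies (3), and we set $I_{j+1}=J'$.

For a forward run, let $I_{j+1}$ be the earlier half of $J'$. A further perturbation in $\mathcal P$, supported in the later half, changes neither $\Phi$ nor any of the $j+1$ records on $I_{j+1}$. By~\eqref{eq:beta}, it changes $\beta$ to first order by $\beta\xi_1$, where $\xi_1$ is the first block of an arbitrary element of $\mf l_j$. By (2) and (3) at stage $j$, some such $\beta\xi_1$ does not vanish on $W_{j+1}$. If necessary, we add a small perturbation of this kind to obtain (3).

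\paragraph{Properties (1) and (2).}
Property (1) holds with $\mf l_{j+1}=\mf l'$. Put $k=j+1$ and fix $t\in I_k$. Each record imposes $2N$ real conditions, so
\[
\dim_\R\cL_k(t)\geq M-2Nk\geq8Nk .
\]
The complex matrices whose $W_k\to W_k$ block is scalar form a space of real dimension
\[
2\bigl(N^2-(N-2k)^2+1\bigr)<8Nk .
\]
Hence the $W_k\to W_k$ block of $U(t)^{-1}\,iY\,U(t)$ is not scalar for some $Y\in\cL_k(t)$.

As a module over $\mf{sl}(W_k)$, the algebra $\mf g=\mf a\oplus\mf z$ contains the adjoint representation exactly once. All its other summands are trivial, standard or dual. By~\eqref{eq:stab} and the lemma, $\mf l'_\C$ is a submodule. We have just shown that its projection to the adjoint summand is nonzero. It therefore contains $\mf{sl}(W_k)$, which is (2).

\subsection{Two indistinguishable devices}

At $j=m$, properties (2) and (3) show that $\beta$ does not annihilate the first blocks of all elements of $\mf l_m$. By~\eqref{eq:beta}, there are $t\in I_m$ and $Y\in\cL_m(t)$ with $b(t)^\dagger Y\neq0$. Extend a small multiple of $Y$ to a continuous perturbation $P$, supported in $I_m$ and with values in $\cL_m(\cdot)$. The perturbed schedule is admissible and produces the same $m$ records, so the protocol returns the same field. But $P^\dagger b\neq0$ near $t$, so $b$ does not solve the perturbed adjoint equation. The protocol fails on one of the two schedules. \qed

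\end{document}
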